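# Maximally Diverse Graphs Can Be Almost Identical

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of graphs can be made diverse by minimizing its Energy under a graph distance, such as the Graphlet Correlation Distance (GCD). We ask how diverse a set can be under GCD and how many edges must be changed to get there. First, we show that the best Energy of 100 graphs lies between 0.0948 and 0.0955, whereas the work that introduced the problem reached 0.120 on small graphs. For 12 graphs, we find the infimum exactly. Then, we prove that these values can be reached by flipping $O(n^{3/2})$ node pairs of a single uniformly random graph on $n$ nodes, and that this order is necessary. Thus, near-optimal diversity is compatible with all the graphs having asymptotically equal subgraph densities. Finally, we show that every $11\times 11$ Spearman matrix is a limit of graphlet correlation matrices, and that approaching all of them takes $\Theta(n^{5/3})$ flips. Hence, diversity and coverage have different thresholds.

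## 1 Introduction

Graph algorithms and graph neural networks should be tested on instances with varied structure. To obtain such instances, Velikonivtsev et al. (2024) proposed to fix a graph distance and minimize the Energy of a set, that is, its average inverse pairwise distance. They compared greedy, genetic, local, and neural optimizers. Hosseini et al. (2026) developed a further neural method for generating diverse graphs.

The motivating negative example in this area is the Erdős–Rényi model with $p=1/2$, whose samples all look alike. One expects a set with low Energy to be far from such samples and to cover the space of graphs. Indeed, Velikonivtsev et al. treat diversity and coverage as synonyms. This suggests a question that, as far as we know, has not been asked: *how much must one edit an Erdős–Rényi graph to obtain a maximally diverse set, and how much to cover the whole space?*

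We answer this question for GCD (Yaveroğlu et al., 2014), one of the four distances in their study. Near-optimal diversity takes $\Theta(n^{3/2})$ edge flips, while coverage takes $\Theta(n^{5/3})$. Both budgets are a vanishing fraction of all node pairs. Along the way, we identify the space to be covered and determine the optimal Energy of 100 graphs to three decimal places, when the number of nodes is unrestricted.

The upper bounds come from a construction that prescribes the rankings of the nodes by all eleven graphlet counts at once. The lower bound for coverage comes from a relation among seven of these counts. The relation fails for general graphs, but it holds approximately in a random graph and survives any $o(n^{5/3})$ flips. Related work is discussed in Appendix A, and the main proofs are in Appendices B–D.

## 2 Defining diversity and coverage for GCD

### 2.1 Problem setup

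Table 1 lists the connected graphs on two to four nodes with a root $r$, numbered as in Pržulj (2007). For a node $v$ of a graph $G$, let $c_i(v)$ be the number of induced copies of $F_i$ rooted at $v$.

**Table 1:** Rooted graphlets, given by their edges

| $i$ | $F_i$ | $i$ | $F_i$ | $i$ | $F_i$ |
|---|---|---|---|---|---|
| 0 | $ra$ | 5 | $ra,rb,ac$ | 10 | $ra,rb,ab,ac$ |
| 1 | $ra,ab$ | 6 | $ra,ab,ac$ | 11 | $ra,rb,rc,ab$ |
| 2 | $ra,rb$ | 7 | $ra,rb,rc$ | 12 | $ra,rb,ab,ac,bc$ |
| 3 | $ra,rb,ab$ | 8 | $ra,rb,ac,bc$ | 13 | $ra,rb,rc,ab,ac$ |
| 4 | $ra,ab,bc$ | 9 | $ra,ab,ac,bc$ | 14 | all six pairs |

GCD uses the eleven non-redundant counts indexed by $\mathcal O=\{0,1,2,4,5,\dots,11\}$. The *graphlet correlation matrix* $\mathrm{GCM}(G)$ consists of their Spearman correlations over the nodes. As usual, tied nodes receive their average rank. The correlations of a constant count with the other counts are set to zero.

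For two matrices, let $D(R,R')^2=\sum_{i<j}(R_{ij}-R'_{ij})^2$. When an argument of $D$ is a graph, it stands for its GCM, so the GCD of two graphs is $D(G,G')$. Following the experiments of Velikonivtsev et al. (2024), we use

$$\mathrm{Energy}(G_1,\dots,G_N)=\frac1{N(N-1)}\sum_{k\ne l}\frac1{D(G_k,G_l)},$$

where smaller values mean higher diversity.

A *flip* adds or deletes one edge. By $B(G,m)$ we denote the set of graphs obtained from $G$ by at most $m$ flips. In the theorems below, $G$ is a uniformly random graph on $n$ nodes, and *w.h.p.* means with probability tending to one as $n\to\infty$.

### 2.2 The space to be covered

Let $\mathcal S$ be the compact set of $11\times11$ *Spearman matrices*, i.e., correlation matrices of random vectors with uniform marginals. It contains the 1024 matrices $\sigma\sigma^\top$ with $\sigma\in\{\pm1\}^{\mathcal O}$, which we call *corners*.

Consider a sequence of growing graphs in which, for each count, only $o(n)$ nodes share any one value. The normalized ranks are then asymptotically uniform, so every limit of the GCMs lies in $\mathcal S$.

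Massive ties cannot lead far from $\mathcal S$ either. A Gaussian vector with correlations $R_{ij}$ has Spearman correlations $\frac6\pi\arcsin(R_{ij}/2)$ (see Embrechts et al., 2002), and these differ from $R_{ij}$ by less than $0.0181$. Hence, every GCM is within $0.0181\sqrt{55}<0.135$ of $\mathcal S$.

We say that a set of graphs *$\delta$-covers* $\mathcal S$ if every $R\in\mathcal S$ is within distance $\delta$ of one of its members.

### 2.3 A limit on diversity

The classical simplex bound (Rankin, 1955) gives the following.

**Proposition 2.1.** *Any $N\ge2$ graphs have Energy at least $\sqrt{(N-1)/(110N)}$ and average pairwise distance at most $\sqrt{110N/(N-1)}$.*

*Proof.* Let $x_k\in[-1,1]^{55}$ be the upper triangles of the GCMs. Then
$$\sum_{k\ne l}\|x_k-x_l\|^2=2N\sum_k\|x_k\|^2-2\Big\|\sum_kx_k\Big\|^2\le110N^2.$$
It remains to apply Jensen's inequality to $t^{-1/2}$ and $t^{1/2}$. ∎

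## 3 Edit thresholds for diversity and coverage

### 3.1 Prescribing a graphlet correlation matrix

Both upper bounds rest on the following result, proved in Appendix B.

**Theorem 3.1.** *For every $\delta>0$, there is $C$ such that w.h.p.:*

*(a) $B(G,Cn^{5/3})$ $\delta$-covers $\mathcal S$;*

*(b) each of the 896 "easy" corners, described in Appendix B.1, is within distance $\delta$ of a graph in $B(G,Cn^{3/2})$.*

In particular, the eleven counts impose no restriction on limiting rank correlations. Also, by Section 2.2, for a suitable $C$ every graph of any size is within GCD $0.14$ of $B(G,Cn^{5/3})$.

Let us explain the exponents informally. We first spend $O(n^{3/2})$ flips to cancel the fluctuations of the degrees. This reduces the noise in the four-node counts to $O(n^2)$. Then, we rewire about $k$ hub nodes, at a cost of $kn$ flips. A pattern that passes through $h$ hubs changes a count by about $k^hn^{3-h}$, which exceeds the noise once $k$ is a large multiple of $n^{1-1/h}$. Nine of the eleven directions can be controlled with $h\le2$, while the last two use $h=3$.

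### 3.2 Diversity

**Theorem 3.2.** *For every $\delta>0$, there is $C$ such that w.h.p. $B(G,Cn^{3/2})$ contains:*

*(a) 12 graphs with Energy at most $1/\sqrt{120}+\delta$;*

*(b) $N$ graphs with Energy below $0.0955$, for each $2\le N\le116$;*

*(c) $N$ graphs with Energy below $0.0966$, for each $2\le N\le896$.*

*Conversely, there is $c>0$ such that w.h.p. every set of at least two graphs in $B(G,cn^{3/2})$ has Energy above $0.156$.*

By Proposition 2.1, the value $1/\sqrt{120}$ is optimal for $N=12$. The other sets are within $0.7\%$ of the optimum for $N=100$ and within $2\%$ for $100\le N\le896$. Here the optimum is taken over all graphs of all sizes. The sets are constructed in Appendix C, and the converse is proved in Appendix D.2.

### 3.3 Coverage

**Theorem 3.3.** *There are $c,\delta_0>0$ and an explicit matrix $R^*\in\mathcal S$ such that w.h.p. every graph in $B(G,cn^{5/3})$ is at distance more than $\delta_0$ from $R^*$. Consequently, for each fixed $0<\delta\le\delta_0$, the smallest $m$ for which $B(G,m)$ $\delta$-covers $\mathcal S$ is w.h.p. $\Theta(n^{5/3})$.*

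The obstruction is the quantity
$$\Omega=c_4+c_6+3c_7+3c_9+c_{11}+3\binom{c_0}3-2(c_0-2)c_2. \tag{1}$$
After any $o(n^{5/3})$ flips, $\Omega$ is constant up to $o(n^2)$ on almost all nodes. This tolerance is smaller than the effect on (1) of increasing $c_0$ by one. Therefore, these nodes cannot be ordered in the same way by $c_0,-c_2,c_4,c_6,c_7,c_9$, and $c_{11}$. The proof is given in Appendices D.3 and D.4.

## 4 Comparison with experiments

**Numerical comparison.** Table 2 compares our bounds with the values reported by Velikonivtsev et al. (2024). The last row applies to every method and every $n$. Our construction needs a large $n$, which we have not estimated, so it does not improve the records for $n=16$ or $n=64$.

**Table 2:** Diversity of 100 graphs under GCD

| Setup | $n$ | Energy | Average distance |
|---|---|---|---|
| ER-mix | 16 | 0.281 | 4.350 |
| Greedy → Genetic → LocalOpt | 16 | 0.135 | 7.835 |
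| Greedy → Genetic → LocalOpt | 64 | 0.128 | not reported |
| IGGM | 16 | 0.120 | 8.687 |
| Theorem 3.2 | large | **< 0.0955** | **> 10.47** |
| Limit from Proposition 2.1 | any | > 0.0948 | < 10.55 |

The value 10.47 follows because the average distance is at least the inverse of Energy.

**Structural characteristics.** Any two graphs from Theorem 3.2 agree on all but an $O(n^{-1/2})$ fraction of node pairs. Hence, the densities of every fixed subgraph in them agree up to $O(n^{-1/2})$. In particular, they all have edge density and global clustering coefficient $1/2+o(1)$. Thus, for large graphs, even a near-optimal GCD Energy does not certify variety in these characteristics.

## 5 Conclusion

We determined how many flips a random graph needs to become diverse under GCD and to cover the space of Spearman matrices. The answers are $\Theta(n^{3/2})$ and $\Theta(n^{5/3})$. Both are small because ranks ignore the size of the differences between nodes. This suggests combining GCD with a distance that is sensitive to magnitudes when generating large graphs.

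Several problems remain open. We do not know the optimum for small $n$ or the thresholds for $p\ne1/2$. For graphlets on up to $s$ nodes, the explanation in Section 3.1 suggests the coverage threshold $n^{2-1/(s-1)}$, but we have not proved this.

## A Related work on graphlet counts and rank correlations

The closest predecessor of Theorem 3.1 is the theorem of Erdős et al. (1979) that the global densities of connected graphs fill a set with nonempty interior. Ugander et al. (2013) study the feasible region of subgraph frequencies, and Schein (2026) realizes global three-node counts by correcting a random sample. In our setting, the counts must be controlled at almost all nodes simultaneously.

For rooted counts, Karrer and Newman (2010) build sparse random graphs from prescribed subgraphs, Maugis (2020) proves central limit theorems, and Hartman et al. (2025) give necessary conditions for realizability. We are not aware of earlier results on the range of the GCM or on the optimal Energy under GCD.

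Our expansion in $\pm1$ edge variables is standard (Janson, 1994), as is perturbing a quasirandom graph by a signed kernel (Lovász, 2011). The identities behind (1) are of the kind used by Yaveroğlu et al. (2014) and Hočevar and Demšar (2014).

Every correlation matrix of order at most nine is a Spearman matrix (Devroye and Letac, 2015). This fails for order eleven (Wang and Zhang, 2026; Phillips, 2026), which is why we work with $\mathcal S$.

## B Prescribing a graphlet correlation matrix

The *sign matrix* of a graph has entries $1$ on edges, $-1$ on non-edges, and $0$ on the diagonal. Let $X$ be the sign matrix of the random graph $G$. We use two standard facts.

- The spectral norm $\|X\|$ is $O(\sqrt n)$ in expectation and w.h.p. (Vershynin, 2018).
- If one flip changes $f(X)$ by at most one, then $\operatorname{Var}f\le n^2$ and $\mathrm P(|f-\mathbb Ef|\ge t)\le2e^{-4t^2/n^2}$. These are the Efron–Stein and bounded differences inequalities (Boucheron et al., 2013).

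### B.1 Local coordinates

For a symmetric $n\times n$ matrix $P$ and a graph $H$ with root $r$ and $s$ nodes, let
$$z_H(P,v)=n^{1-s}\sum_{\varphi:V(H)\to[n],\ \varphi(r)=v}\ \prod_{xy\in E(H)}P_{\varphi(x)\varphi(y)}.$$
For $i\in\mathcal O$, let
$$\psi_i(P,v)=\sum_H(-1)^{|E(H)\setminus E(F_i)|}z_H(P,v),$$
where $H$ runs over all graphs on the $s_i$ nodes of $F_i$. This is the expansion of a product with a factor $1+P$ for each edge of $F_i$ and $1-P$ for each non-edge. So, if $Y$ is the sign matrix of a graph, then
$$\psi_i(Y,v)=\lambda_in^{1-s_i}c_i(v)+O(1/n) \tag{2}$$
with a constant $\lambda_i>0$. The error comes from non-injective maps.

The graphlets that stay connected when the root is removed are indexed by $\mathcal I=\{0,1,3,4,6,8,9,10,12,13,14\}$. Write $z=(z_j)_{j\in\mathcal I}$ with $z_j=z_{F_j}$.

Each $z_H$ factorizes over the components of $H-r$. A component joined to $r$ gives a coordinate of $z$. Any other component gives either $1$ or the unrooted density of an edge, a two-edge path, or a triangle in $P$. We collect these three densities, which do not depend on $v$, in a vector $g$. Thus, $\psi=\Psi(z,g)$ for a fixed polynomial map $\Psi$.

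Let $J=\partial_z\Psi(0,0)$. The entry $J_{ij}$ is the sum of $(-1)^{|E(H)\setminus E(F_i)|}$ over the rooted copies $H$ of $F_j$ in the complete graph on $V(F_i)$:

$$
\begin{array}{r|rrrrrrrrrrr}
i\backslash j&0&1&3&4&6&8&9&10&12&13&14\\\hline
0&1&0&0&0&0&0&0&0&0&0&0\\
1&0&0&-1&0&0&0&0&0&0&0&0\\
2&2&-2&-1&0&0&0&0&0&0&0&0\\
4&-1&-2&1&2&-1&-1&1&2&1&-1&-1\\
5&1&-2&-1&-2&1&-1&1&2&-1&1&-1\\
6&-1&2&-3&-2&3&3&1&-2&1&-1&-1\\
7&3&-6&-3&6&3&3&-3&6&-3&3&-1\\
8&1&-2&-3&2&-3&3&-1&-2&1&1&1\\
9&-1&-2&-1&-2&-1&-1&-1&-2&-1&3&1\\
10&1&2&1&-2&1&-1&-1&2&1&1&1\\
11&3&-2&-1&-2&-1&-1&3&-2&3&-1&1
\end{array}
$$

Let $\Lambda\subset\mathbb R^{\mathcal O}$ be the span of the first nine columns.

**Lemma B.1.** *The matrix $J$ is invertible. The space $\Lambda^\perp$ consists of the vectors with $a_1=a_5=a_8=a_{10}=0$ and*
$$(a_{11},-a_4,-a_6,-a_0,-a_9,a_2,-a_7)=(\beta,\ 4\beta-6\alpha,\ 2\beta-3\alpha,\ 20\beta-36\alpha,\ 3\beta-6\alpha,\ 4\beta-12\alpha,\ -\alpha) \tag{3}$$
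*for some $\alpha,\beta\in\mathbb R$.*

*Proof.* Orthogonality to the differences of the column pairs $(4,10)$, $(6,8)$, $(9,12)$ means
$$a_5-a_8+a_{10}=a_5-3a_8+a_{10}=a_5-a_8-a_{10}=0,$$
that is, $a_5=a_8=a_{10}=0$. Put $\alpha=a_7$ and $\beta=a_{11}$. Columns $4,6,9$ determine $a_4,a_6,a_9$, and then columns $1,3,0$ determine $a_2,a_1,a_0$. This gives the stated form.

The products of this vector with columns 13 and 14 are $12\alpha-4\beta$ and $4\beta-4\alpha$. They both vanish only if $a=0$, so $J$ is invertible. ∎

We call a corner $\sigma\sigma^\top$ *easy* if some $p\in\Lambda$ has $\sigma_ip_i>0$ for all $i$, and *hard* otherwise. By Gordan's theorem of the alternative, it is hard exactly when some nonzero $a\in\Lambda^\perp$ has $\sigma_ia_i\ge0$ for all $i$.

Encode $\sigma$ by the binary word that marks the positive entries of
$$(\sigma_{11},-\sigma_4,-\sigma_6,-\sigma_0,-\sigma_9,\sigma_2,-\sigma_7,\sigma_1,\sigma_5,\sigma_8,\sigma_{10}).$$
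Then corners are words up to complement, and we may assume $\alpha\ge0$. For $\alpha>0$, the first six entries of (3) change sign at $\beta/\alpha=0,\frac32,\frac32,\frac95,2,3$, respectively. The case $\alpha=0$ gives no further patterns. Hence, a corner is hard exactly when its first seven bits are, up to complement, one of
$$0000000,\ 1000000,\ 1100000,\ 1010000,\ 1110000,\ 1111000,\ 1111100,\ 1111110. \tag{4}$$
There are $8\cdot16=128$ hard corners and $896$ easy ones.

### B.2 Removing the noise

**Lemma B.2.** *For all $q$ and $\varepsilon>0$, there is $C$ such that the following holds for large $n$. Fix a partition of $[n]$ into at most $q$ classes. With probability at least $1/2$, there is a sign matrix $X'$ within $Cn^{3/2}$ flips of $X$ such that all but $\varepsilon n$ nodes $v$ satisfy*
$$\Big|\sum_{\varphi}\prod_{xy\in E(H)}X'_{\varphi(x)\varphi(y)}\Big|\le Cn^2 \tag{5}$$
*for every graph $H$ on $\{r,a,b,c\}$ with at least one edge and every assignment of classes to $a,b,c$. The sum is over the maps that respect the assignment and send $r$ to $v$.*

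*Proof.* **Construction.** Let $\mu=\sqrt{12q/\varepsilon}$. In each class $V_j$, reserve a subset $W_j$ of size $\min(|V_j|,\lceil\mu\sqrt n\rceil)$, and let $W=\bigcup_jW_j$. For $v\notin W$, let $d_j(v)=\sum_{u\in V_j\setminus W}X_{vu}$, and let $\tilde d_j(v)$ be its truncation to $[-|W_j|,|W_j|]$.

Reset the entries between $v$ and $W_j$ so that their sum is within one of $-\tilde d_j(v)$. To place the signs, process the nodes of each $V_i\setminus W$ in turn and put their $+1$ entries consecutively around $W_j$ in cyclic order. This defines $X'$ and takes $O(n^{3/2})$ flips.

For fixed $i,j$, the sums $b_i(x)=\sum_{v\in V_i\setminus W}X'_{xv}$ with $x\in W_j$ differ by at most two. Thus,
$$\sum_{x\in W_j}|b_i(x)|\le\Big|\sum_{v\in V_i\setminus W}\tilde d_j(v)\Big|+3n.$$
The sum on the right is an odd function of $X$, so it has mean zero. One flip changes it by at most four, so its variance is $O(n^2)$. Therefore,
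$$\mathbb E\sum_{x\in W}|b_i(x)|=O(n). \tag{6}$$

The sum in (5) factorizes over the components of $H$. It suffices to save a factor $n$ over the trivial bound for each component that has an edge.

**An edge containing the root.** The sum is at most one in absolute value, unless $v\in W$ or some $d_j(v)$ was changed by truncation. By Chebyshev's inequality, the latter has probability at most $q/\mu^2$. So, with probability at least $3/4$, it happens for at most $\varepsilon n/3$ nodes.

**An edge not containing the root.** The expected absolute sum is $O(n)$. For pairs outside $W$, this follows from the second moment. For pairs inside $W$, it follows from $|W|^2=O(n)$, and for the remaining pairs from (6).

**A component $H'$ on $s\in\{3,4\}$ nodes.** Mark one of its nodes, choosing the root if it is present. Let $S(v)$ be the sum with the marked node sent to $v$. We claim that
$$\mathbb E\sum_v|S(v)|=O(n^{s-1}). \tag{7}$$
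Split the maps according to which nodes go to $W$.

- If at least two nodes go to $W$, there are only $O(n^{s-1})$ maps in total.
- If no node goes to $W$, there are $O(n^{s-1})$ non-injective maps in total. For each $v$, the sum over injective maps has second moment $O(n^{s-1})$, since two terms are orthogonal unless they use the same edges. These maps contribute $O(n\cdot n^{(s-1)/2})=O(n^{s-1})$.
- Suppose that exactly one node $x$ goes to $W$. Replace the absolute values by signs that depend on $v$. If $H'-x$ has an edge, fix the images of all nodes outside this edge, in $O(n^{1/2}n^{s-3})$ ways. What remains is a bilinear form in $X$ on vectors with entries in $[-1,1]$, which is at most $n\|X\|$. If $H'-x$ has no edge, then $H'$ is a star centered at $x$. Sum over an unmarked leaf first and apply (6). In both cases, the expectation is $O(n^{s-1})$.

This proves (7). By Markov's inequality, with probability at least $3/4$, all the finitely many quantities above are within a constant factor of the bounds on their expectations. This handles the components without the root. For components with the root, it gives $|S(v)|=O(n^{s-2})$ outside a common set of at most $\varepsilon n/3$ nodes. Finally, $|W|\le\varepsilon n/3$ for large $n$. ∎

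### B.3 Planting the rankings

**Lemma B.3.** *Let $T\ge2$ and $0<\varepsilon<1$, and let $p^1,\dots,p^T\in\mathbb R^{\mathcal O}$ have distinct entries in each coordinate. There is $C$ such that, for large $n$ and with probability at least $1/2$, some graph in $B(G,Cn^{5/3})$ has the following property. It has disjoint node sets $U_1,\dots,U_T$ of size $\lfloor(1-\varepsilon)n/T\rfloor$ such that, after excluding at most $\varepsilon n$ nodes,*
$$c_i(u)<c_i(v)\quad\text{whenever } u\in U_t,\ v\in U_{t'},\ p^t_i<p^{t'}_i.$$
*If all $p^t$ lie in $\Lambda$, then $n^{5/3}$ can be replaced by $n^{3/2}$.*

*Proof.* Let $\omega=(1-\varepsilon)/T$. Let $L$ be the identity matrix indexed by $\mathcal I$ with two extra entries, $L_{4,3}=\omega$ and $L_{6,0}=\omega^2$. Put $\mathcal I'=\mathcal I\setminus\{13,14\}$ if all $p^t\in\Lambda$, and $\mathcal I'=\mathcal I$ otherwise.

The matrix $JL$ is invertible, and its first nine columns span $\Lambda$. By rational approximation and scaling, there are integer vectors $y^t$ supported on $\mathcal I'$ such that the vectors $JLy^t$ are ordered like $p^t$ in each coordinate. Let $M=\max_{t,j}|y^t_j|$.

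**Construction.** A *signed copy* of $F_j$ attached to $U_t$ represents the root by $U_t$ and each other node by a new class of nodes. Each edge of $F_j$ carries a sign, and we set a matrix $P$ equal to this sign on all pairs between the two corresponding classes.

Let $e_j=|E(F_j)|$. A *positive pack* consists of $2^{e_j-1}$ signed copies, one for each signing with product $+1$. A *negative pack* uses the signings with product $-1$. For each $t$ and $j\in\mathcal I'$, attach $M+y_j^t$ positive and $M-y^t_j$ negative packs of $F_j$ to $U_t$. The unused nodes form one more class, and all other entries of $P$ are zero. The number $q$ of classes is a constant. Put $\theta=\varepsilon/(2q)$.

We call the following nodes *large*: $b$ in $F_1$; $b$ and $c$ in $F_6$; and $c$ in $F_4,F_8,F_9,F_{10},F_{12}$. All other non-root nodes are *hubs*. Every edge contains a hub. Let $F_j$ have $\ell_j$ large nodes and $h_j$ hubs. Then $h_j\le2$, except that $h_{13}=h_{14}=3$.

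The class of a large node has size $\lfloor\theta n\rfloor$. The class of a hub of $F_j$ has size
$$\Big\lceil n\Big(\frac{K}{2^{e_j}\operatorname{aut}(F_j)\,\theta^{\ell_j}\,n}\Big)^{1/h_j}\Big\rceil.$$
Here $\operatorname{aut}$ counts root-preserving automorphisms, and $K$ is a constant chosen last. For large $n$, all classes fit into $[n]$. The matrix $P$ has $O_K(n^{5/3})$ nonzero entries, and only $O_K(n^{3/2})$ if $13,14\notin\mathcal I'$.

Below, $n$ is large in terms of $K$, and the constants in $O(\cdot)$ do not depend on $K$. Let $w_j$ be $2^{e_j}\operatorname{aut}(F_j)$ times the product of the sizes, each divided by $n$, of the non-root classes in a copy of $F_j$. Then $w_j=(K+O(1))/n$.

We now compute $z_l(P,v)$ for $v\in U_t$ and $l\in\mathcal I$. Consider a monomial in the edge signs, summed over a pack of $F_j$. If all $e_j$ exponents are even, the sum does not depend on the sign of the pack. If all are odd, it equals $2^{e_j-1}$ times the sign of the pack. Otherwise, it is zero.

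**Maps that send only the root to $U_t$.** Since $F_l-r$ is connected, each nonzero term lies in a single copy and defines a homomorphism $F_l\to F_j$.

Suppose that it covers every edge an odd number of times. Then it is onto, and we claim that it is an isomorphism. This is clear if the two graphs have equally many nodes. Otherwise, $F_l-r$ has an edge, so $F_j-r$ is a single edge and $F_l-r$ is a two-edge path. But then this edge is covered twice.

Therefore, these maps contribute $w_ly_l^t$ plus a term that does not depend on $t$. For $l\notin\mathcal I'$, the first summand is absent.

**Other maps.** A non-root node sent to $U_t$ must be non-adjacent to the root, and its row of $P$ equals that of $v$. Put $\omega_n=|U_t|/n$ and $A=n^{-1}\sum_xP_{vx}^2=o(1)$. Neither depends on $t$. The contributions are:

- $\omega_nA$ for $F_1$ and $\omega_nA^2$ for $F_8$;
- $\omega_nAz_0+\omega_nz_3$ for $F_4$, from sending $b$ or $c$ to $U_t$;
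- $\omega_n^2z_0$ for $F_6$, from sending both $b$ and $c$ to $U_t$.

In the remaining cases, exactly one non-root node of $F_6,F_9,F_{10}$, or $F_{12}$ goes to $U_t$. Each such term lies in a single copy and uses one edge twice and another once, so these terms cancel within each pack.

Altogether,
$$z(P,v)=z^*+\frac{KLy^t+O(1)}n,$$
where $z^*$ does not depend on $t$. We have $z^*=o(1)$, since the row of $v$ has $o(n)$ nonzero entries, and $g=o(1)$, since $P$ has $o(n^2)$ nonzero entries. By the mean value theorem,
$$\psi(P,v)=\Psi(z^*,g)+\frac{KJLy^t+O(1)}n. \tag{8}$$

**The resulting graph.** Apply Lemma B.2 to our partition, noting that its constant depends only on $q$ and $\varepsilon$. Let $Y$ equal $P$ where $P\ne0$ and $X'$ elsewhere. This is a sign matrix within the required number of flips of $X$.

Split $z_H(Y,v)$ according to the classes of the non-root nodes. If $P$ is nonzero on all edges of $H$, the part is the same as in $z_H(P,v)$. Otherwise, the part is zero for $P$. For $Y$, it is $\pm n^{-3}$ times a sum of the form (5), after padding $H$ to four nodes with isolated ones.

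Hence, $\psi(Y,v)=\psi(P,v)+O(1/n)$ for all but $\varepsilon n$ nodes. By (2) and (8), a sufficiently large $K$ gives the required orders. ∎

### B.4 Proof of Theorem 3.1

In a graph from Lemma B.3, take a non-excluded node of $U_t$. Its rank by $c_i$, divided by $n$, is within $O(1/T+\varepsilon)$ of the rank of $p_i^t$, divided by $T$. All other nodes form an $O(\varepsilon)$ fraction. So, the GCM is within $O(1/T+\varepsilon)$ of the sample Spearman matrix of $p^1,\dots,p^T$.

For $R\in\mathcal S$, let $p^t$ be independent samples of a vector with uniform marginals and correlation matrix $R$. Their sample Spearman matrix tends to $R$ almost surely, so we can fix a suitable realization. For an easy corner, take $p^t=tp$, where $p\in\Lambda$ has the sign pattern $\sigma$.

Let $f(G)$ be the number of flips needed to come within $\delta/2$ of the target. Taking $T$ large and $\varepsilon$ small, we get $\mathrm P(f\le Cn^\kappa)\ge1/2$, with $\kappa=5/3$ for $R$ and $\kappa=3/2$ for an easy corner. One flip changes $f$ by at most one, so w.h.p. $|f-\mathbb Ef|\le n^{3/2}$. Hence, w.h.p. $f\le(C+2)n^\kappa$. A union bound over the easy corners and a finite $\delta/2$-net of $\mathcal S$ completes the proof. ∎

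## C Diverse sets of corners

We prove parts (a)–(c) of Theorem 3.2. By Theorem 3.1(b) and continuity, it suffices to find sets of easy corners with the stated Energy. A uniformly random $N$-element subset has the Energy of the whole set in expectation, so we only need $N=12$, $116$, and $896$.

Two corners whose words differ in $w$ or $11-w$ positions, with $w\le5$, are at distance $2\sqrt{w(11-w)}$. We call $w$ their *separation*.

| Separation $w$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Inverse distance $f_w$ | 0.158114 | 0.117851 | 0.102062 | 0.094491 | 0.091287 |
| Corners at this separation from a given one | 11 | 55 | 165 | 330 | 462 |

Suppose that each of $M$ points has the same average inverse distance $e$ to the others. If we delete $b$ points whose own Energy is $e'$, then, by inclusion–exclusion, the remaining points have Energy
$$e+\frac{b(b-1)}{(M-b)(M-b-1)}(e'-e). \tag{9}$$

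**12 corners.** Take the zero word and the eleven cyclic shifts of $01011100010$. This is Paley's Hadamard code (MacWilliams and Sloane, 1977), and all its distances are 5 or 6. Add $00110010000$ to every word. The seven-bit prefixes become
$$\begin{gathered}0011001,\ 0110111,\ 1000101,\ 0100001,\ 1101000,\ 1111011,\\ 1011101,\ 0010000,\ 0001011,\ 0111100,\ 1010010,\ 0001110.\end{gathered}$$
None of them occurs in (4), even after complementing. So, we have 12 easy corners at pairwise distance $\sqrt{120}$.

**116 corners.** Take the binary words $x$ satisfying
$$\begin{pmatrix}1&1&1&1&0&1&1&0&0&0&0\\0&0&1&1&0&0&1&0&1&1&1\\1&1&0&0&1&0&1&1&0&0&1\end{pmatrix}x=\begin{pmatrix}1\\0\\0\end{pmatrix}\pmod 2.$$
The rows have even weight, so the solutions form 128 complementary pairs. The nonzero words of the row space have weights $6$ (six times) and $8$. By the MacWilliams identity, the kernel has the weight enumerator
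$$\tfrac18\big[(1+t)^{11}+6(1-t)^6(1+t)^5+(1-t)^8(1+t)^3\big]=1+4t^2+25t^3+46t^4+52t^5+\cdots.$$
Thus, $e=(4f_2+25f_3+46f_4+52f_5)/127<0.095406$.

Among the prefixes (4), only $1000000$, $1110000$, and $1111110$ satisfy the first equation. Each has four completions, so there are 12 hard corners.

The kernel words of weight two have supports $\{1,2\},\{3,4\},\{5,8\},\{9,10\}$. Comparing prefixes shows that only the last can be the difference of two of these hard corners, up to complement. Hence, $e'\le(f_2+10f_3)/11<0.1035$. By (9), the 116 easy corners have Energy below $0.09549$.

**896 corners.** All 1024 corners have $e<0.096206$. The 128 hard corners have $e'\le(11f_1+55f_2+61f_3)/127<0.1138$. By (9), the easy corners have Energy below $0.09657$. ∎

## D Lower bounds on the number of flips

### D.1 Typical graphs

Below, $\circ$ denotes the entrywise product and $\mathbf 1$ is the all-ones vector.

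**Lemma D.1.** *There are a constant $C_0$ and a sequence $\eta_n\to0$ such that w.h.p.:*

1. *$\|X\|\le C_0\sqrt n$, and $|(X^2)_{uv}|\le n^{0.6}$ for all $u\ne v$;*
2. *$\|X\circ X^2\|\le n^{1.3}$;*
3. *$\sum_v|(X^3)_{vv}|\le n^{2.1}$ and $\sum_v\big|\sum_aX_{va}(X^2)_{va}^2\big|\le n^{2.6}$;*
4. *$\sum_v|\psi_i(X,v)-1-J_{i0}(X\mathbf 1)_v/n|\le n^{0.1}$ for all $i\in\mathcal O$;*
5. *the empirical distribution function of $(X\mathbf1)_v/\sqrt n$ is uniformly within $\eta_n$ of the standard normal distribution function $\Phi$.*

*Proof.* Item 1 follows from the norm bound and Hoeffding's inequality. Item 5 follows from the central limit theorem and Chebyshev's inequality, since two row sums share only one variable.

For item 3, $(X^3)_{vv}$ has second moment $O(n^2)$. The second expression equals $(n-2)(X\mathbf1)_v$ plus a sum over injective copies of $F_{13}$, and both have second moment $O(n^3)$.

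For item 4, the expression is a signed sum of terms $z_H$ in which the edges of $H$ cover at least two non-root nodes. Each has $\mathbb E|z_H|=O(1/n)$, by counting for non-injective maps and by the second moment for injective ones. Markov's inequality now gives items 3 and 4.

For item 2, $\operatorname{tr}(X\circ X^2)^4$ is a sum over quadruples of triangles with a connected union. A term has nonzero expectation only if every edge occurs an even number of times. Then each node lies in at least two triangles, so there are at most six nodes. With six nodes, each lies in exactly two triangles, and these must coincide. The union is then two disjoint triangles, a contradiction. So, the expected trace is $O(n^5)$, and Markov's inequality applies. ∎

We call a graph *typical* if it satisfies these conditions. Both lower bounds are proved for arbitrary sequences of typical graphs with $n\to\infty$, edited by $o(n^\kappa)$ flips. This gives the required constants: if none existed, we could choose counterexamples for $c$ (and $\delta_0$) tending to zero and obtain a contradicting sequence. From now on, $Y$ and $c_i$ refer to the edited graph.

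### D.2 Proof of the converse in Theorem 3.2

Suppose that $o(n^{3/2})$ pairs were flipped. Each flip changes the vector $(\psi_i(\cdot,v))_v$ by $O(1/n)$ in the $\ell_1$ norm. By (2) and item 4, for all but $o(n)$ nodes,
$$\sqrt n\,\big(\lambda_in^{1-s_i}c_i(v)-1\big)=J_{i0}(X\mathbf1)_v/\sqrt n+o(1).$$
For $i\ne1$, we have $J_{i0}\neq0$. By item 5, the normalized rank of $c_i(v)$ is then $\Phi\big(\operatorname{sign}(J_{i0})(X\mathbf1)_v/\sqrt n\big)+o(1)$ for all but $o(n)$ nodes.

Thus, the 45 correlations not involving $c_1$ tend to $\operatorname{sign}(J_{i0}J_{j0})$, whichever pairs were flipped. Each of the other ten can vary by at most two. So, all distances between the edited graphs are at most $\sqrt{40}+o(1)<6.4$, and Energy exceeds $0.156$. ∎

### D.3 A relation that survives $o(n^{5/3})$ flips

**Lemma D.2.** *After $o(n^{5/3})$ flips in a typical graph, there is a number $\Omega^*$ such that $\Omega(v)=\Omega^*+o(n^2)$ and $c_0(v)=n/2+o(n)$ for all but $o(n)$ nodes.*

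*Proof.* We write $O_P$ and $o_P$ for bounds in probability over a uniformly random node $v$. A single subscript on a matrix denotes a row. Let
$$d_v=\sum_aY_{va},\qquad t_v=\sum_aY_{va}(Y^2)_{va},\qquad w_v=\sum_aY_{va}(Y^2)_{va}^2.$$
We first prove that
$$d_v=o_P(n^{2/3}),\qquad t_v=o_P(n^{4/3}),\qquad w_v=o_P(n^2). \tag{10}$$

Suppose that there are at most $nk$ flips, where $1\le k=o(n^{2/3})$. Let $k_v$ of them be incident to $v$, so $k_v=O_P(k)$. Since $\|X\mathbf1\|=O(n)$, the average of $|d_v|$ is $O(\sqrt n+k)$. This proves the claims on $d_v$ and $c_0(v)$.

Put $\Delta=Y-X$, $\Gamma=X\Delta+\Delta X$, and $Q=\Delta^2$. Then $Y^2=X^2+\Gamma+Q$, and
$$\|\Delta\|_F^2=O(nk),\qquad\|\Gamma\|_F=O(n\sqrt k),\qquad\|\Gamma_v\|=O_P(\sqrt{nk}),\qquad|Q_{va}|\le4k_v.$$
We use the following consequence of the Cauchy–Schwarz inequality, valid for any matrix $M$ and vectors $\alpha_v,\beta_a$:
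$$\sum_v\Big|\sum_aM_{va}\langle\alpha_v,\beta_a\rangle\Big|\le\|M\|\Big(\sum_v\|\alpha_v\|^2\Big)^{1/2}\Big(\sum_a\|\beta_a\|^2\Big)^{1/2}. \tag{11}$$
Applied to the rows of $\Delta$, it gives
$$\sum_aM_{va}Q_{va}=O_P(k\|M\|). \tag{12}$$
We now split the factor $Y_{va}$ in $t_v$ and $w_v$ into $\Delta_{va}+X_{va}$.

**Terms with $\Delta_{va}$.** By item 1,
$$\sum_{a:\,\Delta_{va}\ne0}(Y^2)_{va}^2\le3\big(k_vn^{1.2}+\|\Gamma_v\|^2+16k_v^3\big)=o_P(n^2).$$
This bounds the contribution to $w_v$. By Cauchy–Schwarz, the contribution to $t_v$ is $o_P(n\sqrt k)=o_P(n^{4/3})$.

**Terms with $X_{va}$ in $t_v$.** By item 3, Cauchy–Schwarz, and (12), these sum to $O_P(n^{1.1}+n\sqrt k+k\sqrt n)=o_P(n^{4/3})$.

**Terms with $X_{va}$ in $w_v$.** Put $Z=X^2+\Gamma$ and expand $(Z_{va}+Q_{va})^2$. By item 3 and $\|(X^2)_v\|=O(n)$,
$$\sum_aX_{va}Z_{va}^2=O_P\big(n^{1.6}+n\sqrt{nk}+nk\big)=o_P(n^2).$$
By item 2, $\|X\circ Z\|\le n^{1.3}+\|\Gamma\|_F=o(n^{4/3})$. So, (12) gives $\sum_aX_{va}Z_{va}Q_{va}=o_P(n^2)$.

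Finally, $Q_{va}^2=\langle\beta_v,\beta_a\rangle$ for $\beta_a=\Delta_a\otimes\Delta_a$. Here $\|\beta_a\|=4k_a$ and $\sum_ak_a^2\le2n^2k$. Apply (11) with $\alpha_v=\beta_v/\|\beta_v\|$, or $\alpha_v=0$ if $k_v=0$. Its right-hand side is $O(n^2\sqrt k)$, and therefore
$$\sum_aX_{va}Q_{va}^2=k_v\cdot O_P(n\sqrt k)=O_P(nk^{3/2})=o_P(n^2).$$
This proves (10).

**Interpreting $\Omega$.** Count the triples of neighbors of $v$, and then the non-edges in these triples:
$$c_7+c_{11}+c_{13}+c_{14}=\binom{c_0}3,\qquad3c_7+2c_{11}+c_{13}=(c_0-2)c_2.$$
Substituting into (1) gives $\Omega=c_4+c_6+3c_9+c_{13}+3c_{14}$. This is the number of two-edge paths, not necessarily induced, that avoid $v$ and contain one or three neighbors of $v$. With $x_a=Y_{va}$, we get
$$\Omega(v)=\frac1{16}\sum_{a,b,c}(1+x_ax_bx_c)(1+Y_{ab})(1+Y_{ac}),$$
where $a,b,c$ are distinct and differ from $v$.

The part without $x_ax_bx_c$ is half the number of two-edge paths avoiding $v$. The number of such paths containing $v$ is
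$$\binom{c_0(v)}2+\sum_{a\sim v}(c_0(a)-1)=\tfrac38n^2+o_P(n^2).$$
So, this part is constant up to $o_P(n^2)$.

In the other part, extend the sum to all triples. Since $x_v=0$, only triples with repetitions are added. The triples with $a=b$, with $a=c$, and with $b=c$ each contribute a constant multiple of $\sum_ax_a(n+d_a)$, up to $O(n)$. This is $o_P(n^2)$. By (10), the extended sum is
$$\sum_ax_a\big(d_v+(Y^2)_{va}\big)^2=d_v^3+2d_vt_v+w_v=o_P(n^2).\qquad∎$$

**Corollary D.3.** *In the setting of Lemma D.2, after discarding $o(n)$ nodes, no node strictly exceeds another in all of $c_0,-c_2,c_4,c_6,c_7,c_9,c_{11}$.*

*Proof.* Discard the exceptional nodes of Lemma D.2, and suppose that $u$ exceeds $v$ in all seven quantities. Let $f(d,c)=3\binom d3-2(d-2)c$. For $d\ge2$, this function is non-increasing in $c$. If $c\le\binom d2$, then
$$f(d+1,c)-f(d,c)=3\binom d2-2c\ge\binom d2.$$
Since $c_2(v)\le\binom{c_0(v)}2$ and $c_0(u)\ge c_0(v)+1$, formula (1) gives $\Omega(u)-\Omega(v)\ge\binom{c_0(v)}2=(1/8+o(1))n^2$. This contradicts Lemma D.2. ∎

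### D.4 Proof of Theorem 3.3

Choose unit vectors $e_i$ in the plane as follows. The vectors $e_0,-e_2,e_4,e_6,e_7,e_9,e_{11}$ have angle $0$, and $e_1,e_5,e_8,e_{10}$ have angles $\pi/10,2\pi/10,3\pi/10,4\pi/10$. Let $R^*_{ij}=\langle e_i,e_j\rangle$. This matrix has rank two and no zero entries.

Projections of a uniform point on the unit sphere in $\mathbb R^3$ are uniform on $[-1,1]$. Projecting onto the $e_i$ shows that $R^*\in\mathcal S$, as in Devroye and Letac (2015).

Suppose that typical graphs edited by $o(n^{5/3})$ flips have GCMs tending to $R^*$. Norms and inner products below are taken with respect to a uniformly random node. The centered and normalized rank is
$$\rho_i(v)=\frac1{2n}\sum_u\operatorname{sign}\big(c_i(v)-c_i(u)\big).$$
Put $\tau_i=\|\rho_i\|_2$, which is positive for large $n$ since $R^*$ has no zero entries. With $\zeta_i=\rho_i/\tau_i$, we have $\mathrm{GCM}_{ij}=\langle\zeta_i,\zeta_j\rangle$. Passing to a subsequence, we may assume that $\tau_0$ converges.

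**Case 1: the limit is positive.** Then $\zeta_0$ is bounded and has mean zero and variance one. So, for some $\gamma>0$, each of the inequalities $\zeta_0>\gamma$ and $\zeta_0<-\gamma$ holds on at least $\gamma n$ nodes. The functions $-\zeta_2,\zeta_4,\zeta_6,\zeta_7,\zeta_9,\zeta_{11}$ are within $o(1)$ of $\zeta_0$ in $L^2$. Hence, after discarding $o(n)$ nodes, every node of the first kind exceeds every node of the second kind in all seven quantities. This contradicts Corollary D.3.

**Case 2: the limit is zero.** Here a few nodes determine the correlations, so a different argument is needed. We have $12\tau_i^2=1-\sum_\ell q_\ell^3$, where $q_\ell$ are the fractions of nodes taking each value of $c_i$. Thus, if $\tau_i\to0$, one value is shared by all but a fraction $p_i\to0$ of the nodes.

Let $\chi_i(v)\in\{-1,0,1\}$ indicate whether $c_i(v)$ is below, equal to, or above this value. Then $\rho_i=\chi_i/2+O(p_i)$ uniformly. Consequently, $\|\zeta_i-\chi_i/\sqrt{p_i}\|_2\to0$ and $\|\zeta_i\|_1\to0$.

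This applies to $i=0$. Since $|\mathrm{GCM}_{0i}|\le\|\zeta_0\|_1/(2\tau_i)$ and $R^*_{0i}\ne0$, it then applies to all $i$. Therefore,
$$\frac{\langle\chi_i,\chi_j\rangle}{\sqrt{p_ip_j}}\to R^*_{ij}.$$
As $|\langle\chi_i,\chi_j\rangle|\le\min(p_i,p_j)$, all $p_i$ are of the same order.

Condition the vector $(\chi_i(v))_i$ on being nonzero and pass to a subsequence along which its distribution converges. In the limit, we obtain nonzero $\{-1,0,1\}$-valued functions $\xi_i$ on a finite probability space with full support, and the cosines between them are $R^*_{ij}$.

These functions span a plane. So, there are two points whose values determine every function in the plane. Evaluating $\xi_0,\xi_1,\xi_5,\xi_8,\xi_{10}$ at these points gives five pairwise non-proportional nonzero vectors in $\{-1,0,1\}^2$. But this set has only four directions, a contradiction.

This proves the first statement of Theorem 3.3. The second follows from it and Theorem 3.1(a). ∎
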